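# The Cost of a Long Horizon in Linear Mixture Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in time-homogeneous Markov decision processes (MDPs) whose total reward per episode is at most one. For tabular models, the regret can be made completely independent of the horizon $H$. For linear mixture models of dimension $d$, the known bounds over $K$ episodes multiply the rate $d\sqrt K$ by a power of $\log H$, and it has remained open whether any such dependence is needed. We prove that the minimax regret is
$$\min\{K,\; d\sqrt K+d^2\log H\},$$
up to factors that are polylogarithmic in $d$ and $K$ and do not involve $H$. Complete independence of the horizon is therefore impossible, even with two states and three features, but the horizon enters only additively. The lower bound also applies to linear MDPs. The upper bound is attained by an algorithm that is optimistic over Kullback-Leibler (KL) confidence sets and adds a bonus for trajectories on which the plausible models disagree.

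## 1 Introduction

An agent that learns to control an MDP faces two difficulties: it observes only the consequences of its own actions, and these consequences may unfold over many steps. The first difficulty is already present in bandit problems. To isolate the second, Jiang and Agarwal [9] proposed to normalize the total reward of an episode to one, and asked whether learning still becomes harder as the horizon $H$ grows.

For tabular MDPs the answer is negative. The dependence on $H$ was first reduced to a polylogarithmic one [20, 22], and then removed altogether [14, 23]. Recently, Zhou, Zhang, Fazel and Du [28] obtained a regret bound that is independent of $H$ and whose leading term matches the contextual bandit rate up to logarithms.

Large state spaces call for function approximation, and a standard model is the *linear mixture* MDP [1], whose transition kernel is an unknown combination of $d$ known features. The first regret bound with polylogarithmic dependence on $H$ in this model is due to [25]. It was improved to $d\sqrt K+d^2$, up to logarithms, in [12] and, with an efficient algorithm, in [27]. Later works obtained variance-dependent bounds [26] and treated general model classes [21] and linear MDPs [24].

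In all these results, however, the leading term is multiplied by a power of $\log H$, which comes both from the radius of the confidence sets and from the argument that sums their widths. The known lower bound, of order $d\sqrt K$ [27], does not involve $H$. These results leave three possibilities: the horizon could be irrelevant, as in the tabular case, it could contribute an additive term, or it could multiply the regret.

We show that the second possibility is the correct one, and that the additive term is $d^2\log H$. The lower bound uses an environment with two states, in which the agent survives longer as its estimate of the parameter improves. To our knowledge, it is the first lower bound that grows with $H$ for time-homogeneous linear mixture or linear MDPs with bounded total reward.

The matching algorithm, called KL-Escape, is optimistic over KL neighborhoods of the observed transitions, as in [4, 5] for tabular models and in [15, 21] for general ones. It has two further ingredients. First, likelihood tests are restarted on the current confidence set, which keeps their radius independent of $H$. Second, in the spirit of R-MAX [3], the agent receives a bonus when its trajectory escapes from the region where the plausible models agree. The optimistic value then certifies that all good policies stay in that region with high probability, and this removes $H$ from the leading term.

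Section 2 defines the model and Section 3 the algorithm. Section 4 states the results and derives the upper bound, and Section 5 proves the lower bound. Section 6 comments on their scope. The technical propositions are proved in the appendices.

## 2 Linear mixture MDPs

Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, of arbitrary size. An episode starts from a fixed state $x_1$ and produces a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H,x_{H+1})$. The transitions follow the kernel $P_{\theta^*}$, where
$$P_\theta(x'|x,a)=\langle\phi(x'|x,a),\theta\rangle .$$
The features $\phi(x'|x,a)\in\mathbb R^d$ are known and $\theta^*$ is unknown. As in [27], the rewards $r(x,a)\ge0$ are known, and $\sum_{t=1}^H r(x_t,a_t)\le1$ almost surely under every policy. We write $G(\tau)=\min\{1,\sum_t r(x_t,a_t)\}$.

A *policy* $\pi$ is a deterministic map from histories to actions. Let $\mathbb P^\pi_\theta$ be the law of the trajectory under $\pi$ and $P_\theta$, and put $V^\pi=\mathbb E^\pi_{\theta^*}[G]$ and $V^*=\max_\pi V^\pi$. In episode $k$ the agent selects a policy $\pi_k$, possibly at random, and observes a trajectory $\tau_k$. Its *regret* is
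$$\mathrm{Regret}_K=\sum_{k=1}^K\bigl(V^*-V^{\pi_k}\bigr).$$
The *minimax regret* $\mathcal R(d,H,K)$ is the supremum, over $(\mathcal X,\mathcal A,\phi,r)$, of the smallest expected regret that an algorithm can guarantee for all admissible $\theta^*$.

Let $\Theta$ be the set of parameters for which $P_\theta$ is a transition kernel. We identify parameters that give the same kernel and work in the affine hull of $\Theta$. Then $\Theta$ is a compact convex body of dimension at most $d$, and $\theta\mapsto P_\theta$ is affine. Our upper bound increases with $d$ and is trivial in dimension zero, so we may assume in its proof that this dimension equals $d$.

The volume of a set $S$ is denoted by $|S|$, and the average of a function over $S$ by $\operatorname{avg}_S$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 The KL-Escape algorithm

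### 3.1 Escaping trajectories

For probability vectors $p$ and $q$, let $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. If $\sigma$ consists of the first $n$ transitions of a trajectory, define
$$p_\theta(\sigma)=\prod_{t=1}^nP_\theta(x_{t+1}|x_t,a_t),\qquad N_\sigma(\theta,\theta')=\sum_{t=1}^n h^2\bigl(P_\theta(\cdot|x_t,a_t),P_{\theta'}(\cdot|x_t,a_t)\bigr).$$
The function $\theta\mapsto\log p_\theta(\sigma)$ is concave, $N_\sigma$ is convex in each argument, and $\sqrt{N_\sigma}$ is a pseudo-metric. Since $|\sqrt{(p+q)/2}-\sqrt p|\ge|\sqrt q-\sqrt p|/4$ for all numbers $p,q\ge0$, we also have
$$N_\sigma(\theta,\theta')\le16\,N_\sigma\Bigl(\theta,\frac{\theta+\theta'}2\Bigr).\tag{1}$$

Let $S\subset\Theta$ be compact. The *truncation* $\tau^S$ is the longest initial segment $\sigma$ of $\tau$ such that
$$\max_{\theta,\theta'\in S}N_\sigma(\theta,\theta')\le1 .$$
We say that $\tau$ *escapes* from $S$ if $\tau^S\ne\tau$. Whether the $t$-th transition is retained in $\tau^S$ is determined before $x_{t+1}$ is drawn.

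### 3.2 Confidence sets and planning

The algorithm maintains decreasing convex sets $\Theta_1=\Theta\supset\Theta_2\supset\cdots$. At each episode $j$ it opens two *records*, one of the complete trajectories and one of their truncations by $\Theta_j$. Their log-likelihoods before episode $k\ge j$ are
$$L_{j,k}(\theta)=\sum_{i=j}^{k-1}\log p_\theta(\tau_i),\qquad \tilde L_{j,k}(\theta)=\sum_{i=j}^{k-1}\log p_\theta\bigl(\tau_i^{\Theta_j}\bigr).$$
With $\iota=\log(20K/\delta)$, the confidence set for $k\ge2$ is
$$\Theta_k=\Bigl\{\theta\in\Theta_{k-1}:\ L(\theta)\ge\log\operatorname{avg}_{\Theta_j}e^{L}-\iota\ \text{ for all }j<k\text{ and }L\in\{L_{j,k},\tilde L_{j,k}\}\Bigr\}.\tag{2}$$
Up to an additive constant, $-L(\theta)$ equals $\sum_{x,a}n(x,a)\,KL\bigl(\hat P(\cdot|x,a),P_\theta(\cdot|x,a)\bigr)$, where $n$ and $\hat P$ are the counts and the empirical transitions of the record. Each constraint in (2) thus defines a KL neighborhood, whose radius is set by the method of mixtures [17].

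> **Algorithm 1: KL-Escape**
>
> Set $\Theta_1=\Theta$. For $k=1,\dots,K$:
> 1. Let $E_k$ be the set of trajectories that escape from $\Theta_k$.
> 2. Find $(\theta_k,\pi_k)$ attaining
> $$U_k=\max_{\theta\in\Theta_k}\max_\pi\ \mathbb E^\pi_\theta\bigl[G+\mathbf 1_{E_k}\bigr].$$
> 3. Play $\pi_k$ and observe $\tau_k$.
> 4. Compute $\Theta_{k+1}$ from (2).

If some $\Theta_k$ has zero volume, the algorithm plays arbitrarily from then on. We will see that this has probability at most $\delta$.

## 4 Regret bounds

### 4.1 Theoretical results

Throughout, $\ell=\log(20dK/\delta)$. This quantity does not depend on $H$.

**Theorem 1.** *For every linear mixture MDP and every $\delta\in(0,1]$, with probability at least $1-\delta$, KL-Escape satisfies*
$$\mathrm{Regret}_K\le C\Bigl(d\sqrt K\,\ell^{3/2}+d^2\ell^3\log(2KH)\Bigr).$$

No bound on the norm of the features or of $\theta^*$ is required. The next result shows that both terms are necessary.

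**Theorem 2.** *For all $d\ge3$, $H\ge2$ and $K\ge1$,*
$$\mathcal R(d,H,K)\ge c\,\min\Bigl\{K,\ d\sqrt K+d^2\log\bigl(1+H/d^2\bigr)\Bigr\}.$$

To compare the two bounds, take $\delta=1/K$ and recall that the regret never exceeds $K$. If $K\le d^2$, both bounds are of order $K$. Otherwise $d^2\le d\sqrt K$, and $\log(2KH)\le\log(1+H/d^2)+\log(2Kd^2)$. Hence $\mathcal R(d,H,K)$ equals $\min\{K,d\sqrt K+d^2\log H\}$ up to a factor polylogarithmic in $d$ and $K$, uniformly in $H$.

In particular, $\sup_H\mathcal R(3,H,K)\ge cK$. No regret bound can be both sublinear in $K$ and independent of the horizon.

### 4.2 Proof of Theorem 1

The proof rests on two propositions. The first compares the laws of trajectories without losing any factor of $H$. It is a stopped form of the subadditivity of the Hellinger distance [8, 6], and Appendix A gives a direct proof.

**Proposition 1.** *Fix a policy and $\theta\in\Theta$. Let $\sigma$ be either the whole trajectory or its truncation by a fixed set, and let $P$ and $Q$ be the laws of $\sigma$ under $\theta^*$ and $\theta$. Then*
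$$h^2(P,Q)\le60\,\mathbb E_P\bigl[\min\{1,N_\sigma(\theta^*,\theta)\}\bigr].$$

For $j\le k$, define the *widths*
$$w_k=\min\Bigl\{1,\max_{\theta\in\Theta_k}N_{\tau_k}(\theta^*,\theta)\Bigr\},\qquad w_{j,k}=\min\Bigl\{1,\max_{\theta\in\Theta_k}N_{\tau_k^{\Theta_j}}(\theta^*,\theta)\Bigr\}.$$
They are set to zero once a confidence set has zero volume. Let $\bar w_k$ and $\bar w_{j,k}$ be their conditional expectations given the first $k-1$ episodes. The second proposition is proved in Appendices B and C.

**Proposition 2.** *With probability at least $1-\delta$, all the sets $\Theta_k$ have positive volume and contain $\theta^*$, and*
$$\sum_{k=1}^K\bar w_k\le Cd^2\ell^3\log(2KH),\qquad\max_{j\le K}\sum_{k=j}^K\bar w_{j,k}\le Cd^2\ell^3.\tag{3}$$

We work on this event. Let $r_k=V^*-V^{\pi_k}$ and $g_k=U_k-V^*$. Since $\theta^*\in\Theta_k$, we have $g_k\ge0$. Since $\Theta_k$ and $E_k$ both decrease with $k$, the sequence $(g_k)$ is nonincreasing.

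For every $j$, the definition of $U_j$ gives $V^{\pi}+\mathbb P^{\pi}_{\theta^*}(E_j)\le U_j$ for all policies $\pi$, including those chosen after episode $j$. Therefore
$$\mathbb P^{\pi_k}_{\theta^*}(E_j)\le g_j+r_k.\tag{4}$$

Fix $j\le k$ and write $P=\mathbb P^{\pi_k}_{\theta^*}$ and $Q=\mathbb P^{\pi_k}_{\theta_k}$. If $\tau_k\in E_k$, the triangle inequality gives $w_k\ge1/4$, so $P(E_k)\le4\bar w_k$. As $G+\mathbf 1_{E_k}$ takes values in $[0,2]$,
$$g_k+r_k=\mathbb E_Q[G+\mathbf 1_{E_k}]-\mathbb E_P[G]\le2\sum_\tau\bigl(Q(\tau)-P(\tau)\bigr)_++4\bar w_k .$$

We split the sum according to whether $\tau$ escapes from $\Theta_j$. Outside $E_j$, a trajectory coincides with its truncation. The Cauchy-Schwarz inequality and Proposition 1, applied to the truncated laws, give
$$\sum_{\tau\notin E_j}|Q(\tau)-P(\tau)|\le2\sqrt{60\,\bar w_{j,k}} .$$
On $E_j$ we use the pointwise inequality
$$Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)\le17(\sqrt Q-\sqrt P)^2+\frac P{16}.$$
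Together with Proposition 1 and (4), it yields
$$\sum_{\tau\in E_j}\bigl(Q(\tau)-P(\tau)\bigr)_+\le1020\,\bar w_k+\frac{g_j+r_k}{16}.$$
We have thus shown that
$$g_k+r_k\le C\sqrt{\bar w_{j,k}}+C\bar w_k+\frac{g_j+r_k}8.\tag{5}$$

For $2^i<k\le2^{i+1}$, apply (5) with $j=j(k)=2^i$. By monotonicity of $(g_k)$,
$$\sum_{k=2}^Kg_{j(k)}\le\sum_{i:\,2^i<K}2^ig_{2^i}\le2\sum_{k=1}^Kg_k .$$
We now sum (5) over $k\ge2$, use $g_1+r_1\le2$, and apply the Cauchy-Schwarz inequality in each dyadic block. By (3),
$$\frac34\sum_{k=1}^K(g_k+r_k)\le2+C\sum_{i:\,2^i<K}\sqrt{2^id^2\ell^3}+Cd^2\ell^3\log(2KH).$$
Since $g_k\ge0$, Theorem 1 follows. ∎

## 5 Hard environments

This section proves Theorem 2. Let $m=d-2$ and $b=1/(4\sqrt m)$. The unknown is a point $u$ of the cube $[-b,b]^m$, whose Euclidean diameter is $1/2$. The action set is a finite $\sqrt\varepsilon$-net of this cube, where $\varepsilon\in(0,1/4]$ may be taken arbitrarily small. With $\theta^*=(1,u,\|u\|^2)$, both the constants and the functions
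$$\|a-u\|^2=\bigl\langle(\|a\|^2,-2a,1),\theta^*\bigr\rangle$$
are linear in $\theta^*$. The two environments below are therefore linear mixture MDPs of dimension $d$, whose features and parameters have norms bounded by absolute constants.

We will draw $u$ from a prior, so the agent may be assumed deterministic. We use the van Trees inequality [7] in the following form. Let $u$ range over a cube of half-side $s$, with independent coordinates whose densities are translates of $s^{-1}\cos^2(\pi y/2s)$, $|y|\le s$. Consider an observation with finitely many values and a positive, smooth likelihood. Let $\mathcal I$ be the prior expectation of the trace of its Fisher information. Then every estimator $\hat u$ satisfies
$$\mathbb E\|\hat u-u\|^2\ge\frac{m^2}{\mathcal I+m\pi^2/s^2}.\tag{6}$$
Indeed, let $S$ be the gradient in $u$ of the joint log-density. Integration by parts gives $\mathbb E\langle\hat u-u,S\rangle=m$, while $\mathbb E\|S\|^2=\mathcal I+m\pi^2/s^2$, and (6) follows from the Cauchy-Schwarz inequality. For adaptively chosen Bernoulli observations with parameters $q_t$, the scores are martingale differences, so that
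$$\mathcal I=\sum_t\mathbb E\,\frac{\|\nabla_uq_t\|^2}{q_t(1-q_t)} .$$

### 5.1 The *Survival* environment

There are two states, *alive* and *dead*, and each episode starts alive. The dead state is absorbing and pays nothing. In the alive state the agent receives $1/H$, and action $a$ causes death with probability
$$q=\varepsilon+\|a-u\|^2\le\tfrac12 .$$
Some action has $q\le2\varepsilon$, so $V^*\ge1-2\varepsilon H$. A bandit with a similar vanishing noise appears in the study of pure quantum states [16], where a lower bound logarithmic in the number of rounds is proved.

Concatenate the steps taken in the alive state over all episodes, and index them by $t=1,2,\dots$. After episode $K$, continue this sequence with a fixed action. Let $D$ be the number of deaths among the steps $t\le H/2$. No episode can reach its horizon alive within these steps. The first $\min\{D,K\}$ episodes therefore have total reward at most $1/2$, and
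$$\mathbb E[\mathrm{Regret}_K]\ge\tfrac12\,\mathbb E\min\{D,K\}-2\varepsilon HK.\tag{7}$$

Suppose that $H\ge8m^2$. Put $T_j=m^24^j$, and let $J\ge1$ be the largest integer with $T_J\le H/2$. The prior is
$$u=\sum_{j=1}^J2^{-j}\zeta_j,$$
where the $\zeta_j$ are independent and have the above product density on $[-b,b]^m$.

Fix $j\le J$ and $t\in(T_{j-1},T_j]$, and condition on $(\zeta_i)_{i\ne j}$. Then $u$ ranges over a known cube of half-side $2^{-j}b$, whose squared diameter is $4^{-j-1}$. Let $\hat u$ be the projection of the action $a_t$ onto this cube. It satisfies $\|\hat u-u\|^2\le\min\{q_t,4^{-j-1}\}$.

Each earlier step contributes at most $4\|a-u\|^2/(q(1-q))\le8$ to $\mathcal I$, whatever the action. By (6),
$$\mathbb E\min\{q_t,4^{-j-1}\}\ge\frac{m^2}{8T_j+16\pi^2m^24^j}\ge\frac{4^{-j}}{166}.\tag{8}$$

It remains to handle the minimum with $K$ in (7). Let $\lambda=\min\{1,K/(m^2J)\}$. Using independent randomness, mark a death at step $t\in(T_{j-1},T_j]$ with probability $\lambda\min\{q_t,4^{-j-1}\}/q_t$. Let $D'\le D$ be the number of marked deaths. Since $T_j-T_{j-1}=\frac34m^24^j$, inequality (8) gives
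$$\mathbb ED'\ge\frac{\min\{K,m^2J\}}{222}.$$
Given the past, step $t$ produces a marked death with probability at most $\lambda4^{-j-1}$, and these bounds sum to at most $K/2$. Hence $\mathbb E[D'(D'-1)]\le K\,\mathbb ED'$. For nonnegative integers, $(D'-K)_+\le D'(D'-1)/(2K)$, and so $\mathbb E\min\{D',K\}\ge\mathbb ED'/2$. Letting $\varepsilon\to0$ in (7), we obtain
$$\mathcal R(d,H,K)\ge\frac{\min\{K,m^2J\}}{888}\ge c\min\bigl\{K,\ d^2\log(1+H/d^2)\bigr\}.\tag{9}$$

### 5.2 The *OneStep* environment

The term $d\sqrt K$ is known [27]. We include a short proof, which combines a quadratic bandit [19] with the use of the van Trees inequality made in [11].

From the initial state, action $a$ leads to an absorbing state with no reward with probability $q=\frac14+\|a-u\|^2$. Otherwise it leads to a state that pays $1$ and then moves to the absorbing state. Draw $u$ from the product density on $[-b,b]^m$, and let
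$$R=\mathbb E\sum_{k=1}^K\|a_k-u\|^2,$$
where $a_k$ is the first action of episode $k$. The expected regret is at least $R-\varepsilon K$.

Since $q(1-q)\ge3/16$, the information available before any episode satisfies $\mathcal I\le22R$. Applying (6) to each $a_k$ gives
$$R\ge\frac{Km^2}{22R+16\pi^2m^2}.$$
Letting $\varepsilon\to0$, we get
$$\mathcal R(d,H,K)\ge c\min\{K,d\sqrt K\}.\tag{10}$$

If $H\ge8m^2$, Theorem 2 follows by averaging (9) and (10). Otherwise $\log(1+H/d^2)\le\log9$, and (10) suffices because $\min\{K,d^2\}\le d\sqrt K$. ∎

## 6 Discussion

### Tabular and linear models

In the *Survival* environment, the parameter lies on a paraboloid, and the actions correspond to its tangent planes. Each improvement of the estimate makes a safer action available. The information gathered per step remains bounded, so further progress requires longer lives, and these in turn require a better estimate. By (8), each of the scales between $1$ and $d/\sqrt H$ costs of the order of $d^2$ episodes. The results of [23, 28] show that no such accumulation occurs in a tabular model of fixed size.

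The same environment is a linear MDP in the sense of [10], of dimension $d+1$ and up to a constant rescaling. Its features are $(1,\|a\|^2,a,0)$ in the alive state and $(0,0,0,1)$ in the dead state. Hence (9) also rules out regret bounds independent of $H$ for linear MDPs.

### Few actions

For linear mixture MDPs, the large action set is not essential. Choosing $\varepsilon=c/(HK)$ suffices in Section 5, and a point of the net can then be selected by descending a known binary tree of depth $n=O(d\log(2HK))$. The agent stays at the chosen leaf until it dies, which only restricts its strategies. Theorem 2 therefore remains true with two actions when $H\ge2n+2$.

### Remaining questions

Our results concern the statistical cost of the horizon. KL-Escape maximizes jointly over models and history-dependent policies, and we do not claim that it can be implemented efficiently. Whether an efficient algorithm attains the same bound is open. So are the exact powers of $\log(dK)$, and a matching upper bound for linear MDPs.

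## Appendix A. Hellinger distance between trajectories

We prove Proposition 1. Write $N=N_\sigma(\theta^*,\theta)$. Let $\sigma'$ be the longest initial segment of $\sigma$ for which $N'=N_{\sigma'}(\theta^*,\theta)$ is at most $1/8$. Let $P'$, $Q'$ and $M'$ be the laws of $\sigma'$ under $\theta^*$, $\theta$ and $(\theta^*+\theta)/2$.

For probability vectors,
$$KL\Bigl(p,\frac{p+q}2\Bigr)\le\sum_i\frac{(p_i-q_i)^2}{2(p_i+q_i)}\le h^2(p,q).$$
Each transition is retained or discarded before its outcome is drawn, so the chain rule for the KL divergence applies. Using $h^2\le KL$, we get $h^2(P',M')\le\mathbb E_PN'$ and $h^2(Q',M')\le\mathbb E_QN'$.

The pointwise inequality $Q'\le2P'+2(\sqrt{Q'}-\sqrt{P'})^2$ gives $\mathbb E_QN'\le2\mathbb E_PN'+\frac14h^2(P',Q')$. Hence
$$h^2(P',Q')\le2\mathbb E_PN'+2\mathbb E_QN'\le6\mathbb E_PN'+\tfrac12h^2(P',Q'),$$
that is, $h^2(P',Q')\le12\,\mathbb E_PN'$.

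The event $B=\{\sigma'\ne\sigma\}=\{N>1/8\}$ is determined by $\sigma'$, because the policy is deterministic. The same pointwise inequality gives $Q(B)\le2P(B)+2h^2(P',Q')$. Since $\sigma=\sigma'$ outside $B$,
$$h^2(P,Q)\le h^2(P',Q')+P(B)+Q(B)\le36\,\mathbb E_PN'+3P(B).$$
We conclude with $N'\le\min\{1,N\}$ and $\mathbf 1_B\le8\min\{1,N\}$. ∎

## Appendix B. Radius of the confidence sets

Consider a record opened at episode $j$. Its entries $\sigma_i$, $i\ge j$, are either the trajectories $\tau_i$ or their truncations by $\Theta_j$. For $j\le k\le K+1$, write
$$Z_k(\theta)=\sum_{i=j}^{k-1}\log\frac{p_\theta(\sigma_i)}{p_{\theta^*}(\sigma_i)},\qquad N_k(\theta)=\sum_{i=j}^{k-1}N_{\sigma_i}(\theta^*,\theta),\qquad A_k=\log\operatorname{avg}_{\Theta_j}e^{Z_k}.$$
The corresponding constraint in (2) reads $Z_k(\theta)\ge A_k-\iota$.

**The good event.** Let $\theta^\circ=\theta^*+(\theta-\theta^*)/(6K)$. The following processes, indexed by $k$, are nonnegative supermartingales with initial value one:
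$$\operatorname{avg}_{\Theta_j}e^{Z_k},\qquad\operatorname{avg}_{\Theta_j}e^{(Z_k+N_k)/2},\qquad\operatorname{avg}_{\theta\in\Theta_j}e^{-Z_k(\theta^\circ)-6N_k(\theta^\circ)}.\tag{11}$$
If $\Theta_j$ has zero volume or is undefined, we set them equal to one. The supermartingale property is checked one transition at a time. Let $p$ be the true law of the next state and $q$ its law under the other parameter. The first process is an average of likelihood ratios. For the second,
$$\sum_i\sqrt{p_iq_i}=1-\tfrac12h^2(p,q)\le e^{-h^2(p,q)/2}.$$
For the third we have $q\ge p/2$, so that, summing over the support of $q$,
$$\sum_i\frac{p_i^2}{q_i}=1+\sum_i\frac{(p_i-q_i)^2}{q_i}\le1+(1+\sqrt2)^2h^2(p,q)\le e^{6h^2(p,q)}.$$

Since $e^{-w}\le1-w/2$ on $[0,1]$, the processes
$$\exp\sum_{i<k}\bigl(\tfrac12\bar w_i-w_i\bigr),\qquad\exp\sum_{j\le i<k}\bigl(\tfrac12\bar w_{j,i}-w_{j,i}\bigr)\tag{12}$$
are supermartingales as well.

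We use the third process in (11) only for truncated records, so there are at most $7K$ processes in all. By Ville's inequality, with probability at least $1-7Ke^{1-\iota}\ge1-\delta$, none of them ever exceeds $e^{\iota-1}$. The rest of the proof takes place on this event.

**Lemma 1.** *For all $k\le K+1$, we have $\theta^*\in\Theta_k$ and $|\Theta_k|\ge(2KH)^{-d}|\Theta|$.*

*Proof.* We use a homothetic copy of $\Theta$, as in [2, 13]. Let $\alpha=1/(2KH)$ and $\theta\in(1-\alpha)\theta^*+\alpha\Theta$. Then $P_\theta\ge(1-\alpha)P_{\theta^*}$, so $Z_k(\theta)\ge KH\log(1-\alpha)\ge-1$ in every record. Since $A_k\le\iota-1$, the parameter $\theta$ satisfies all the constraints in (2). By induction on $k$, the whole copy, which contains $\theta^*$, lies in $\Theta_k$. ∎

Let $\Lambda=6d\ell$. We call a record *regular at time $k$* if there is a measurable set $F\subset\Theta_j$ with
$$|F|\ge e^{-\Lambda}|\Theta_j|\qquad\text{and}\qquad Z_k\ge-\Lambda\ \text{ on }F.$$

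**Lemma 2.** *A truncated record is regular at all times. A complete record opened at episode $j$ is regular at time $k$ whenever $|\Theta_k|\ge e^{-d}|\Theta_j|$.*

*Proof.* In a truncated record, $N_k(\theta)\le K$ for all $\theta\in\Theta_j$, because $\theta^*\in\Theta_j$. By convexity, $N_k(\theta^\circ)\le1/6$. The third process in (11) then shows that the average of $e^{-Z_k(\theta^\circ)}$ is at most $e^\iota$. By Markov's inequality, $Z_k\ge-\iota-1$ on at least half of the set $\{\theta^\circ:\theta\in\Theta_j\}$. This set is contained in $\Theta_j$ and has volume $(6K)^{-d}|\Theta_j|$, which proves the first claim.

For a complete record, concavity gives $Z_k\ge(A_k-\iota)/2$ on the set $(\theta^*+\Theta_k)/2$. This subset of $\Theta_j$ has volume at least $e^{-2d}|\Theta_j|$. Hence $A_k\ge(A_k-\iota)/2-2d$. The quantity $A_k$ is finite by the proof of Lemma 1, so $A_k\ge-\iota-4d$. It follows that $Z_k\ge-2\iota-4d\ge-\Lambda$ on $F=\Theta_k$. ∎

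**Lemma 3.** *Suppose that a record is regular at time $k$. Then $N_k\le6\Lambda$ on a set $F'\subset\Theta_j$ of volume at least $\frac12e^{-\Lambda}|\Theta_j|$, and $N_k\le576\Lambda$ on all of $\Theta_k$.*

*Proof.* The second process in (11) is at most $e^\Lambda$, so $\operatorname{avg}_Fe^{N_k/2}\le e^{5\Lambda/2}$. By Markov's inequality, the set $F'=\{\theta\in F:N_k(\theta)\le6\Lambda\}$ has at least half the volume of $F$.

Now let $\theta\in\Theta_k$. Regularity gives $A_k\ge-2\Lambda$, hence $Z_k(\theta)\ge-3\Lambda$. The set $M=(\theta+F')/2$ is contained in $\Theta_j$ and has volume at least $e^{-2\Lambda}|\Theta_j|$. By concavity, $Z_k\ge-2\Lambda$ on $M$.

Using the second process in (11) again, we get $\operatorname{avg}_Me^{N_k/2}\le e^{4\Lambda}$. So there is $\theta'\in F'$ with $N_k((\theta+\theta')/2)\le8\Lambda$. Inequality (1), summed over the entries of the record, and the triangle inequality give
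$$\sqrt{N_k(\theta)}\le\sqrt{6\Lambda}+4\bigl(\sqrt{6\Lambda}+\sqrt{8\Lambda}\bigr)\le24\sqrt\Lambda.\qquad∎$$

## Appendix C. Sums of widths

The next lemma combines the pigeonhole argument of [18] with a comparison of volumes.

**Lemma 4.** *If a record opened at episode $j$ is regular at all times $k\in[j,l]$, then*
$$\sum_{k=j}^{l-1}\min\Bigl\{1,\max_{\theta\in\Theta_k}N_{\sigma_k}(\theta^*,\theta)\Bigr\}\le Cd^2\ell^3 .$$

*Proof.* **Symmetrization.** For a transition $t$ of $\sigma_k$ and a state $x'$, write $P_{\theta^*+v}(x'|x_t,a_t)=p_{t,x'}+y_{t,x'}(v)$, where $y_{t,x'}$ is linear. For $v\in\mathbb R^d$, define
$$\Psi_k(v)=\sum_{t,x'}\frac{y_{t,x'}(v)^2}{p_{t,x'}+|y_{t,x'}(v)|},$$
with $0/0=0$. This function is continuous, convex and even, and
$$\Psi_k(\lambda v)\ge\min\{\lambda,\lambda^2\}\Psi_k(v)\qquad(\lambda\ge0).\tag{13}$$
If $p\ge 0$ and $p+y\ge0$, then $\frac12(p+|y|)\le(\sqrt{p+y}+\sqrt p)^2\le4(p+|y|)$. Consequently, for $\theta\in\Theta$,
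$$\tfrac14\Psi_k(\theta-\theta^*)\le N_{\sigma_k}(\theta^*,\theta)\le2\Psi_k(\theta-\theta^*).$$
Put $\beta=2304\Lambda$, and let $F'$ be the set given by Lemma 3 at time $l$. That lemma yields
$$\sum_{i=j}^{k-1}\Psi_i\le\beta\ \text{ on }\Theta_k-\theta^*,\qquad\sum_{i=j}^{l-1}\Psi_i\le\beta\ \text{ on }F'-\theta^*.\tag{14}$$

**Linearization.** Fix $w\in[1/K,1]$, and let $I$ be the set of indices whose summand in the lemma is at least $w$. For $k\in I$, choose $v_k\in\Theta_k-\theta^*$ with $\Psi_k(v_k)\ge w/2$.

The gauge $\nu$ of the set $\{\Psi_k\le w/2\}$ is a seminorm. By (13), it satisfies $\nu(v_k)\ge1$ and $\Psi_k\ge\frac w2\min\{\nu,\nu^2\}$. By the Hahn-Banach theorem, there is a vector $\xi_k$ with $\langle\xi_k,v_k\rangle=1$ and $|\langle\xi_k,\cdot\rangle|\le\nu$. Writing $\psi(y)=\min\{|y|,y^2\}$ and $B=2\beta/w$, we deduce from (14) that
$$\sum_{i\in I,\,i<k}\psi(\langle\xi_i,v_k\rangle)\le B\quad(k\in I),\qquad\sum_{i\in I}\psi(\langle\xi_i,v\rangle)\le B\quad(v\in F'-\theta^*).\tag{15}$$

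**Pigeonhole.** Distribute the elements of $I$, in increasing order, among $\lfloor B\rfloor+1$ groups. When $k$ arrives, (15) shows that some group has $\sum_i\psi(\langle\xi_i,v_k\rangle)<1$, and therefore $\sum_i\langle\xi_i,v_k\rangle^2<1$. Put $k$ in that group.

**Size of a group.** By John's theorem, $\Theta_j-\theta^*$ is contained in an ellipsoid $\{v:v^\top M_0v\le1\}$ of volume at most $(2d)^d|\Theta_j|$. Consider a group of size $n$, and add the matrices $\xi_k\xi_k^\top$ of its elements to $M_0$ in order.

Just before $k$ is added, the current matrix $M$ satisfies $v_k^\top Mv_k\le2$. Since $\langle\xi_k,v_k\rangle=1$, this implies $\xi_k^\top M^{-1}\xi_k\ge1/2$. Each addition thus multiplies the determinant by at least $3/2$.

By the second part of (15), the final matrix satisfies $v^\top Mv\le1+B+B^2\le(1+B)^2$ on $F'-\theta^*$. Comparing volumes,
$$\tfrac12e^{-\Lambda}|\Theta_j|\le|F'|\le(1+B)^d\,(2/3)^{n/2}\,(2d)^d\,|\Theta_j| .$$
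As $B\le2\beta K$, this gives $n\le Cd\ell$, and therefore $|I|\le Cd\ell\,(1+2\beta/w)$.

The sum in the lemma is the integral, over $w\in[0,1]$, of the number of summands that are at least $w$. It is thus at most
$$1+\int_{1/K}^1Cd\ell\Bigl(1+\frac{2\beta}w\Bigr)dw\le Cd^2\ell^3.\qquad∎$$

**Proof of Proposition 2.** The first assertion is Lemma 1. For truncated records, Lemmas 2 and 4 with $l=K+1$ give $\sum_{k=j}^Kw_{j,k}\le Cd^2\ell^3$ for every $j$.

For complete trajectories, divide the episodes into phases. A phase that starts at $j$ ends at the largest $l\le K+1$ such that $|\Theta_l|\ge e^{-d}|\Theta_j|$, and the next phase starts at $l+1$. By Lemmas 2 and 4, the widths $w_j,\dots,w_{l-1}$ sum to at most $Cd^2\ell^3$, and episode $l$, if it exists, adds at most one.

Between the starts of two consecutive phases, the volume is divided by more than $e^d$. By Lemma 1 there are at most $1+\log(2KH)$ phases, so $\sum_kw_k\le Cd^2\ell^3\log(2KH)$.

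Finally, the bounds on the processes (12) give $\sum_k\bar w_k\le2\sum_kw_k+2\iota$, and likewise for $\bar w_{j,k}$. This proves (3). ∎
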